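# Arc-Disjoint Monotone Paths Between the Levels of a Simple Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct the edges of a simple $d$-polytope by a linear function in general position, and let the level $V_k$ consist of the vertices with $k$ entering arcs. The Holt-Klee Condition provides disjoint monotone paths from $V_0$ to $V_d$. The Dehn-Sommerville equations say that $|V_k|=|V_{d-k}|$. We ask whether these equations can be realized by arc-disjoint monotone paths. We prove that if $l\ge k+2$, there are $\min(|V_k|,|V_l|)$ arc-disjoint monotone paths from $V_k$ to $V_l$ with distinct endpoints. For $l=k+1$ the same holds if each arc may be used twice. So the answer is yes whenever $d-2k\ge2$. For the two middle levels in odd dimension the answer is yes when $d=3$, and we give a counterexample for every odd $d\ge5$. In odd dimension we also prove a necessary condition on polytopal digraphs that does not follow from acyclicity, unique sinks and the Holt-Klee Condition. The proofs use network flows, polynomial interpolation on dual solutions, and the hard Lefschetz theorem.

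## 1 Introduction

A $d$-polytope $P$ is *simple* if each of its vertices lies on exactly $d$ facets. All polytopes below are simple, and $P$ has dimension $d\ge2$. A linear function $cx$ is in *general position* if no two vertices give it the same value. Directing each edge towards its higher end gives the *polytopal digraph* $D_c(P)$ on the vertex set $V$. It is an *acyclic unique sink orientation* (AUSO): it has no directed cycle, and every nonempty face has exactly one source and one sink. Directed paths in an AUSO are called *monotone*. The basic fact about disjoint monotone paths is the following.

**Theorem 1 (Holt-Klee Condition [10]).** *The digraph $D_c(P)$ contains $d$ internally vertex-disjoint monotone paths from its source to its sink.*

Avis and Kaluzny [1] gave an algorithm that computes these paths by pivoting. Mihalisin and Klee [14] used the condition to characterize polytopal digraphs in dimension three. It has been extended to complementarity problems [7] and studied for oriented matroids [5]. In higher dimensions it does not give a characterization [3]; see [2] for other necessary conditions. The paths in this work all run from the source to the sink of a face.

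The source and sink are only the first of several symmetric pairs. The *index* of a vertex is the number of arcs entering it. In $D_c(P)$ this is the number of pivots that decrease the objective. Let the *level* $V_k$ be the set of vertices of index $k$, and put $h_k=|V_k|$. These numbers are the same for every AUSO of $P$. Reversing all arcs therefore gives the Dehn-Sommerville equations $h_k=h_{d-k}$; see [18].

For disjoint vertex sets $X$ and $Y$, a *linkage* from $X$ to $Y$ is a family of $\min(|X|,|Y|)$ monotone paths with distinct first vertices in $X$ and distinct last vertices in $Y$. We have not found the following question in the literature.

**Question 1.** *Let $0\le k<d/2$. Must $D_c(P)$ contain an arc-disjoint linkage from $V_k$ to $V_{d-k}$?*

For $k\ge1$ one cannot ask for vertex-disjoint paths, as we show in Section 5.3. Our main result applies to any two levels.

**Theorem 2.** *Let $D$ be an AUSO of a simple $d$-polytope, for instance $D_c(P)$, and let $0\le k<l\le d$.*

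*(a) If $l\ge k+2$, then $D$ contains an arc-disjoint linkage from $V_k$ to $V_l$.*

*(b) If $l=k+1$, then $D$ contains a linkage from $V_k$ to $V_l$ that uses each arc at most twice.*

A vertex of $V_k$ has $d-2k$ more leaving than entering arcs. Theorem 1 suggests that all this surplus might be routed to $V_{d-k}$, as it can be in a simplex. This is false.

**Theorem 3.** *For all $k\ge2$ and $d>2k$ there are a simple $d$-polytope $P$ and a linear function $cx$ in general position with the following property. No family of arc-disjoint monotone paths in $D_c(P)$ has $d-2k$ paths starting at each vertex of $V_k$, $d-2k$ paths ending at each vertex of $V_{d-k}$, and no other endpoints.*

For $d=2k+1$ this shows that the restriction in Theorem 2(a) is needed. The two middle levels can nevertheless be linked if they are combined with other levels.

**Theorem 4.** *Let $P$ be a simple polytope of odd dimension $d$, and let $cx$ be in general position. Let $I$ be the set of even integers, or the set of odd integers, in $[0,d/2)$. Then $D_c(P)$ contains an arc-disjoint linkage from $\bigcup_{i\in I}V_i$ to $\bigcup_{i\in I}V_{d-i}$.*

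For $d=3$ and $I=\{1\}$ this is equivalent to Theorem 1. For $d=5$ it excludes an AUSO that satisfies the Holt-Klee Condition on every face (Section 5.2). Theorems 2–4 together answer Question 1.

**Corollary 1.** *Let $d\ge2$ and $0\le k<d/2$. Every polytopal digraph of a simple $d$-polytope contains an arc-disjoint linkage from $V_k$ to $V_{d-k}$ if and only if $d-2k\ge2$ or $d=3$.*

In Theorem 7 we also determine which symmetric numbers of paths per level can be prescribed in every AUSO. The proofs have three ingredients:

- network flows, which reduce each statement to a bound on the number of arcs entering a vertex set $S$;
- interpolation on the dual solutions of the vertices of $S$, which bounds that number by dimensions of vector spaces;
- the hard Lefschetz theorem, which compares those dimensions.

Obtaining matchings from the hard Lefschetz theorem is an idea of Stanley [16]. Passing its conclusion to a quotient ring is also a known device; see Kalai [11] and Stanley [17]. These ideas handle sets $S$ that no arc enters, and so give linkages with no bound on how often an arc is used. The triangular families and the interpolation along edges in Section 3 come from the graph description of equivariant cohomology by Goresky, Kottwitz and MacPherson [8] and by Guillemin and Zara [9]. The step that gives disjointness is Proposition 2, an inequality for arbitrary vertex sets.

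Sections 2 and 3 develop the ingredients. Section 4 proves the positive results, and Section 5 gives the examples.

## 2 Paths and Cuts in a Digraph

Let $D$ be an acyclic digraph with vertex set $V$. For $S\subseteq V$, let $\operatorname{in}(S)$ be the number of arcs from $V\setminus S$ to $S$. We use Gale's supply-demand theorem [6] in the following form.

**Proposition 1.** *Let $\sigma$ and $\tau$ be nonnegative integer functions on $V$ with disjoint supports, and let $\kappa$ be a positive integer. There is a family of directed paths that uses each arc at most $\kappa$ times, with at most $\sigma(v)$ paths starting and exactly $\tau(v)$ paths ending at each vertex $v$, if and only if*

$$\sum_{v\in S}\bigl(\tau(v)-\sigma(v)\bigr)\le\kappa\operatorname{in}(S)\qquad\text{for all }S\subseteq V.\tag{1}$$

**Proof.** Give each arc capacity $\kappa$. Join a new source to each $v$ with capacity $\sigma(v)$, and join each $v$ to a new sink with capacity $\tau(v)$. The cut with $S$ on the sink side has capacity $\sum_{v\in S}\sigma(v)+\kappa\operatorname{in}(S)+\sum_{v\notin S}\tau(v)$. So (1) holds exactly when there is an integer flow of value $\sum_v\tau(v)$. Such a flow decomposes into paths. □

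If $\sigma$ and $\tau$ have the same total, then exactly $\sigma(v)$ paths start at each $v$.

For an AUSO we write $h_j(S)=|S\cap V_j|$. To link the levels we must bound $h_l(S)-h_k(S)$ in terms of $\operatorname{in}(S)$.

## 3 Counting Arcs: Dual Solutions and Hard Lefschetz

Let $P$ be given by the irredundant system

$$a_ix\le b_i\qquad\text{for }i=1,\dots,n.$$

The *cobasis* $N(v)$ of a vertex $v$ is the set of the $d$ indices that are tight at $v$. Each edge at $v$ leaves exactly one of these facets.

Let $D$ be an AUSO of $P$, and fix $c$ in general position. If $D$ is given as $D_c(P)$ we use that $c$; otherwise any choice will do. The *dual solution* $y(v)\in\mathbb R^n$ is defined by

$$\sum_i y_i(v)a_i=c,\qquad y_i(v)=0\ \text{ for }i\notin N(v).\tag{2}$$

For $i\in N(v)$ we have $y_i(v)\ne0$. This number is positive exactly when $cx$ decreases along the edge from $v$ that leaves facet $i$.

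For $S\subseteq V$, let $W_j(S)$ be the space of functions on $S$ of the form $v\mapsto p(y(v))$, where $p\in\mathbb R[X_1,\dots,X_n]$ has degree at most $j$. Put $W_{-1}(S)=0$ and

$$r_j(S)=\dim W_j(S).$$

By (2), the linear form $\theta_m=\sum_i a_{im}X_i$ takes the value $c_m$ at every dual solution. Since some $c_m$ is nonzero, every function in $W_j(S)$ is given by a homogeneous polynomial of degree $j$.

We first bound $r_j(S)$ from below.

**Lemma 1.** *For $0\le j\le d$ we have $r_j(S)\ge h_0(S)+\dots+h_j(S)$.*

**Proof.** For a vertex $v$, let $I(v)\subseteq N(v)$ index the facets left by the edges that are directed into $v$. The monomial $p_v=\prod_{i\in I(v)}X_i$ has degree equal to the index of $v$. We have $p_v(y(w))\ne0$ exactly when $w$ lies on the face $F_v$ on which all inequalities in $I(v)$ are tight.

All edges of $F_v$ at $v$ are directed out of $v$, so $v$ is the unique source of $F_v$. Hence $v$ precedes the other vertices of $F_v$ in any topological order of $D$. Let $v$ and $w$ range over the vertices of $S$ of index at most $j$, in such an order. The matrix $(p_v(y(w)))$ is then triangular with nonzero diagonal. □

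The upper bound does not depend on the orientation. Let $E(S)$ be the set of edges with both ends in $S$.

**Lemma 2.** *We have $\sum_{j=0}^{d-1}r_j(S)\le d|S|-|E(S)|$.*

**Proof.** Take a second vector $c'$, and define $y'(v)$ by (2) with $c'$ in place of $c$. For each $v$, the map $c'\mapsto y'(v)$ is a linear isomorphism onto $\mathbb R^{N(v)}$. So we may choose $c'$ such that at every vertex $v$ the $d$ ratios $y_i'(v)/y_i(v)$, $i\in N(v)$, are distinct.

Consider an edge $e=uv$. The vectors $a_i$ with $i\in N(u)\cap N(v)$ span a hyperplane that does not contain $c$. There is a unique number $z_e$ for which $c'+z_ec$ lies in this hyperplane. Expanding this vector in each of the two cobases gives

$$y'(u)+z_ey(u)=y'(v)+z_ey(v).\tag{3}$$

If $e$ leaves facet $i$ at $v$, then $z_e=-y_i'(v)/y_i(v)$. Thus the edges at any one vertex have distinct values $z_e$.

Let $\epsilon(v,e)$ be $1$ if $v$ is the head of $e$, and $-1$ if $v$ is its tail. Define linear maps $\partial_j:\mathbb R^{E(S)}\to\mathbb R^S$ by

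$$(\partial_j\phi)(v)=\sum_{e\in E(S),\ e\ni v}\epsilon(v,e)\,\phi_e\,z_e^{\,j}.$$

Let $K_j$ be the common kernel of $\partial_0,\dots,\partial_{j-1}$, with $K_0=\mathbb R^{E(S)}$. At each vertex, the equations for $K_d$ form a Vandermonde system with $d$ equations and at most $d$ distinct nodes. Hence $K_d=0$.

Let $\phi\in K_j$, and let $p$ be homogeneous of degree $j$. Write

$$q_v(z)=p\bigl(y'(v)+zy(v)\bigr)=\sum_{i=0}^jq_{v,i}z^i,$$

so that $q_{v,j}=p(y(v))$. By (3), the polynomials at the two ends of an edge $e$ agree at $z_e$. Therefore

$$0=\sum_{e\in E(S)}\phi_e\sum_{v\in e}\epsilon(v,e)q_v(z_e)=\sum_{v\in S}\sum_{i=0}^jq_{v,i}\,(\partial_i\phi)(v)=\sum_{v\in S}p(y(v))\,(\partial_j\phi)(v).$$

So $\partial_j$ maps $K_j$ into the orthogonal complement of $W_j(S)$, with kernel $K_{j+1}$. It follows that

$$\dim K_j-\dim K_{j+1}\le|S|-r_j(S).$$

Summing over $j=0,\dots,d-1$ proves the lemma. □

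Let $\alpha_j(S)$ be the slack in Lemma 1:

$$\alpha_j(S)=r_j(S)-\bigl(h_0(S)+\dots+h_j(S)\bigr),\qquad\alpha_{-1}(S)=0.$$

**Proposition 2.** *For every $S\subseteq V$ the numbers $\alpha_j(S)$ are nonnegative, and*

$$\alpha_0(S)+\dots+\alpha_{d-1}(S)\le\operatorname{in}(S).$$

**Proof.** Nonnegativity is Lemma 1. The indices of the vertices of $S$ add up to $|E(S)|+\operatorname{in}(S)$. Hence

$$\sum_{j=0}^{d-1}\sum_{i=0}^jh_i(S)=\sum_{i=0}^d(d-i)h_i(S)=d|S|-|E(S)|-\operatorname{in}(S).$$

Subtract this from the inequality of Lemma 2. □

To compare different degrees we need the hard Lefschetz theorem. Let $J$ be the ideal generated by $\theta_1,\dots,\theta_d$ and by the monomials $\prod_{i\in T}X_i$ for which $T$ is contained in no cobasis. Let $H_j$ be the part of degree $j$ of $\mathbb R[X_1,\dots,X_n]/J$. The following is due to Stanley [15] for rational polytopes and to McMullen [13] in general; see also [4].

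**Theorem 5 (Hard Lefschetz).** *There is a linear form $L$ such that multiplication by $L^{d-2j}$ is a bijection from $H_j$ to $H_{d-j}$ for every $0\le j\le d/2$.*

**Lemma 3.** *If $0\le k<l\le d$ and $k+l\ge d$, then*

$$r_l(S)-r_{l-1}(S)\le r_k(S)-r_{k-1}(S).$$

**Proof.** Evaluation maps the forms of degree $j$ onto $W_j(S)/W_{j-1}(S)$. The monomial generators of $J$ vanish at all dual solutions. A form $\theta_mq$ of degree $j$ has the same values there as $c_mq$, which has degree $j-1$. So evaluation induces a surjection $H_j\to W_j(S)/W_{j-1}(S)$. These surjections commute with multiplication by $L$.

Since $d-l\le k$, the bijection $L^{2l-d}:H_{d-l}\to H_l$ factors through $H_k$. Thus $L^{l-k}:H_k\to H_l$ is onto. Consequently $W_k(S)/W_{k-1}(S)$ maps onto $W_l(S)/W_{l-1}(S)$. □

## 4 Linking the Levels

### 4.1 Two Levels

**Proof of Theorem 2.** Reversing all arcs gives another AUSO and replaces $(k,l)$ by $(d-l,d-k)$. We may therefore assume $k+l\ge d$. For any $S\subseteq V$, Lemma 3 reads

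$$h_l(S)+\alpha_l(S)-\alpha_{l-1}(S)\le h_k(S)+\alpha_k(S)-\alpha_{k-1}(S).$$

As the $\alpha_j(S)$ are nonnegative,

$$h_l(S)-h_k(S)\le\alpha_k(S)+\alpha_{l-1}(S).\tag{4}$$

If $l\ge k+2$, the two terms on the right are different terms of the sum in Proposition 2, so they total at most $\operatorname{in}(S)$. If $l=k+1$, they total at most $2\operatorname{in}(S)$.

Apply Proposition 1 with $\kappa=1$ or $\kappa=2$ respectively, taking $\sigma$ and $\tau$ to be the indicator functions of $V_k$ and $V_l$. We obtain one path ending at each vertex of $V_l$, and these paths start at distinct vertices of $V_k$. □

Even the case $l=d-k$ contains the generalized lower bound inequalities. Let $Q$ be a simple $(d-1)$-polytope, and direct all vertical edges of the prism $Q\times[0,1]$ upwards. A monotone path that ends in the lower copy of $Q$ also starts there. A linkage from $V_k$ to $V_{d-k}$ therefore gives $h_k(Q)\ge h_{d-k}(Q)=h_{k-1}(Q)$ for $1\le k<d/2$.

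### 4.2 Alternate Levels in Odd Dimension

So far we have not used the signs of the dual solutions. They enter through a volume formula. Put

$$\pi_v=\bigl|\det(a_i:i\in N(v))\bigr|\prod_{i\in N(v)}y_i(v).$$

If $v$ has index $j$ in $D_c(P)$, then $\pi_v$ has sign $(-1)^{d-j}$.

**Theorem 6 (Lawrence [12]).** *If $P$ is simple and $cx$ is constant on no edge, then $P$ has volume $\sum_{v\in V}(cv)^d/(d!\,\pi_v)$.*

We need the following standard consequence:

$$\sum_{v\in V}\frac{f(v)}{\pi_v}=0\qquad\text{for all }f\in W_{d-1}(V).\tag{5}$$

To derive it, note that $cv=y(v)\cdot b$, and that small changes of $b$ alter neither $y(v)$ nor $\pi_v$. Let $f$ be given by a form $p$ of degree $d-1$. Applying $p(\partial/\partial b)$ to the volume gives $\sum_vf(v)\,cv/\pi_v$. The volume and its derivatives are unchanged when $P$ is translated by a vector $x$, while every $cv$ increases by $cx$. This gives (5).

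**Proof of Theorem 4.** Write $d=2m+1$. Let $X=\bigcup_{i\in I}V_i$ and $Y=\bigcup_{i\in I}V_{d-i}$. Let $U$ consist of all vertices whose index has the parity opposite to that of the members of $I$. The map $i\mapsto d-i$ changes parity, so

$$|U|=|V|/2=h_0+\dots+h_m.$$

Suppose $f\in W_m(V)$ vanishes on $U$. Apply (5) to $f^2$. The numbers $\pi_v$ with $v\notin U$ all have the same sign, so $f=0$. Thus restriction from $W_m(V)$ to $\mathbb R^U$ is injective. Lemma 1 gives $r_m(V)\ge|U|$, so it is also surjective.

It follows that $r_m(S)\ge|S\cap U|$ for every $S$. By Proposition 2,

$$\operatorname{in}(S)\ge\alpha_m(S)\ge|S\cap U|-\sum_{i=0}^mh_i(S)=|S\cap Y|-|S\cap X|.$$

Proposition 1 now gives the linkage. □

For $d=3$, deleting the arcs of an arc-disjoint linkage from $V_1$ to $V_2$ leaves three arc-disjoint paths from source to sink, and conversely. In a cubic graph these three paths are internally vertex-disjoint. This is the equivalence mentioned in the introduction.

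### 4.3 Prescribed Numbers of Paths

Let $\mu_0,\dots,\mu_d$ be integers with $\mu_{d-i}=-\mu_i$ for all $i$, and $\mu_i\ge0$ for $i<d/2$. A *$\mu$-system* is a family of arc-disjoint monotone paths in which, for each $i<d/2$, exactly $\mu_i$ paths start at each vertex of $V_i$ and exactly $\mu_i$ paths end at each vertex of $V_{d-i}$. There are no other endpoints. We do not prescribe which start is joined to which end. By Proposition 1, a $\mu$-system exists exactly when

$$-\sum_{i=0}^d\mu_ih_i(S)\le\operatorname{in}(S)\qquad\text{for all }S\subseteq V.\tag{6}$$

**Theorem 7.** *Every AUSO of every simple $d$-polytope has a $\mu$-system if and only if*

$$\sum_{j=k}^{d-1-k}|\mu_j-\mu_{j+1}-1|\le d-2k\qquad\text{for all }0\le k<d/2.\tag{7}$$

**Proof of sufficiency.** Fix $S$. For $0\le j\le d-1$ put

$$\nu_j=\mu_j-\mu_{j+1},\qquad\lambda_j=r_j(S)+r_{d-1-j}(S)-|S|,\qquad\delta_j=\sum_{i=0}^j\bigl(h_{d-i}(S)-h_i(S)\bigr).$$

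The definitions give $\lambda_j+\delta_j=\alpha_j(S)+\alpha_{d-1-j}(S)\ge0$. Reversing $D$ while keeping $c$ leaves $\lambda_j$ unchanged and negates $\delta_j$. Hence $|\delta_j|\le\lambda_j$.

We have $\lambda_j=\lambda_{d-1-j}$. Lemma 3, applied to the pair $(j,d-j)$, gives $\lambda_{j-1}\le\lambda_j$ for $1\le j<d/2$. So $\lambda$ is a nonnegative combination of the indicator vectors of the intervals $[k,d-1-k]$. Condition (7) therefore gives $\sum_j|\nu_j-1|\lambda_j\le\sum_j\lambda_j$. Using Proposition 2,

$$\sum_j\nu_j\delta_j\le\sum_j\delta_j+\sum_j|\nu_j-1|\lambda_j\le\sum_j(\delta_j+\lambda_j)\le2\operatorname{in}(S).$$

A vertex of $S$ of index $i$ contributes

$$\sum_{j=d-i}^{d-1}\nu_j-\sum_{j=i}^{d-1}\nu_j=\mu_{d-i}-\mu_i=-2\mu_i$$

to $\sum_j\nu_j\delta_j$. This proves (6). □

Necessity is proved in Section 5.2. Suppose that only $\mu_k$ and $\mu_{d-k}$ are nonzero, where $k\ge1$ and $d\ge2k+2$. Then inequality (7) for $k-1$ says $\mu_k\le1$. So for AUSOs, one path per vertex is the most that can be guaranteed between $V_k$ and $V_{d-k}$.

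## 5 Examples & Limitations

### 5.1 The Middle Levels

Consider the 3-polytope $G$ defined by the following inequalities, numbered 1 to 7:

$$\begin{aligned}
-x_1&\le0\\
-x_2&\le0\\
-x_1-x_2-x_3&\le0\\
x_1-x_2&\le3\\
x_2&\le2\\
-x_1+2x_2-x_3&\le3\\
x_1+x_2+x_3&\le5.
\end{aligned}\tag{8}$$

In the coordinates $(x_2,\ x_1+x_2+x_3)$, inequalities 2, 3, 5, 6 and 7 define the pentagon with vertices $(0,0),(1,0),(2,3),(2,5),(0,5)$. The other two say $0\le x_1\le3+x_2$. So $G$ is combinatorially a pentagonal prism. We take $cx=x_3$ and define

$$\begin{aligned}
f^1&=(0,0,3,-2,4,7,-1),\\
f^2&=(0,0,-1,4,-2,3,-1),\\
f^m&=(0,0,-1,6,4,5,11)\qquad\text{for }m\ge3.
\end{aligned}$$

Table 1 lists the ten vertices of $G$. The index of a vertex is the number of positive entries in its dual solution $y$.

| cobasis | vertex | $y$ on the cobasis | index | $-y\cdot f^1$ | $-y\cdot f^2$ | $-y\cdot f^3$ |
|---|---|---|---|---|---|---|
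| 346 | $(4,1,-5)$ | $(-1/3,-1,-2/3)$ | 0 | $11/3$ | $17/3$ | $9$ |
| 456 | $(5,2,-4)$ | $(-1,1,-1)$ | 1 | $1$ | $9$ | $7$ |
| 234 | $(3,0,-3)$ | $(2,-1,-1)$ | 1 | $1$ | $3$ | $5$ |
| 457 | $(5,2,-2)$ | $(-1,-2,1)$ | 1 | $7$ | $1$ | $3$ |
| 136 | $(0,1,-1)$ | $(1,-2/3,-1/3)$ | 1 | $13/3$ | $1/3$ | $1$ |
| 123 | $(0,0,0)$ | $(1,1,-1)$ | 2 | $3$ | $-1$ | $-1$ |
| 156 | $(0,2,1)$ | $(1,2,-1)$ | 2 | $-1$ | $7$ | $-3$ |
| 247 | $(3,0,2)$ | $(2,-1,1)$ | 2 | $-1$ | $5$ | $-5$ |
| 157 | $(0,2,3)$ | $(1,-1,1)$ | 2 | $5$ | $-1$ | $-7$ |
| 127 | $(0,0,5)$ | $(1,1,1)$ | 3 | $1$ | $1$ | $-11$ |

Table 1: Vertices and dual solutions of $G$

**Proof of Theorem 3.** By Proposition 1 it is enough to find $P$, $c$ and $S$ with

$$(d-2k)\bigl(h_{d-k}(S)-h_k(S)\bigr)>\operatorname{in}(S).\tag{9}$$

First let $k=2$ and $d\ge5$. Write (8) as $a_ix\le b_i$, and define $P\subset\mathbb R^3\times\mathbb R^{d-3}$ by

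$$a_ix+\sum_{m=1}^{d-3}f_i^mw_m\le b_i\quad(i=1,\dots,7),\qquad w\ge0,\qquad\sum_mw_m\le\varepsilon.$$

Since $G$ is simple, for small $\varepsilon>0$ every slice of $P$ with $w$ fixed is a simple polytope with the same cobases as $G$. So $P$ is combinatorially the product of $G$ and a $(d-3)$-simplex, and is simple.

Let $S$ consist of the ten vertices with $w=0$, and use the objective $x_3$. At $v\in S$, the edge that leaves the facet $w_m=0$ keeps the three inequalities of the cobasis in Table 1 tight. Along this edge

$$x_3=y\cdot(b-w_mf^m).$$

So the edge is directed into $v$ exactly when the entry $-y\cdot f^m$ is negative. No edge meeting $S$ has constant objective value. We can therefore perturb the objective into general position without changing the direction of these edges.

By Table 1, the first five vertices receive no arc from outside $S$, and keep their indices 0 and 1. The next four each receive $d-4$ such arcs, and the last receives $d-5$. All of the last five therefore have index $d-2$ in $P$. Thus

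$$h_2(S)=0,\qquad h_{d-2}(S)=5,\qquad\operatorname{in}(S)=5(d-4)-1,$$

and (9) holds.

Now suppose (9) holds for $(d,k)$. Take the product of $P$ with an $N$-gon, and add to $cx$ a generic linear function on the polygon. Let $S'$ be the product of $S$ with the vertex set of the polygon. Then

$$\operatorname{in}(S')=N\operatorname{in}(S),\qquad h_{j+1}(S')=h_{j+1}(S)+(N-2)h_j(S)+h_{j-1}(S),$$

where levels outside $[0,d]$ are empty. For large $N$, the set $S'$ satisfies (9) for $(d+2,k+1)$. Induction on $k$ completes the proof. □

For $d=5$ the example has ten facets. Five paths would have to end in $S$, none could start there, and only four arcs enter $S$. For $d=2k+2$ and $k\ge2$, Theorem 3 shows that one path per vertex is best possible even for linear objective functions.

### 5.2 Orientations of Prisms

Let $Q$ be a simple polytope directed by a linear function in general position. Direct the lower and upper copies of $Q$ in $Q\times[0,1]$ in this way, and direct the vertical edges arbitrarily. Orientations of this type were used for cubes by Develin [3].

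The result is always an AUSO. The linear function increases on every arc except the vertical ones, which form a matching, so there is no cycle. A sink of a face $F\times[0,1]$ must lie over the sink of $F$, and exactly one of the two vertices there is a sink. The same holds for sources.

**Proof of necessity in Theorem 7.** Fix $k<d/2$. Let $Q$ be the product of $k$ copies of an $N$-gon and a simplex of dimension $d-1-2k$. Then

$$\sum_jh_j(Q)z^j=\bigl(1+(N-2)z+z^2\bigr)^k\bigl(1+z+\dots+z^{d-1-2k}\bigr).$$

As $N$ grows, $h_j(Q)/N^k$ tends to 1 for $k\le j\le d-1-k$, and to 0 otherwise.

Let $S$ be the lower copy of $Q$ in the prism. Put $\nu_j=\mu_j-\mu_{j+1}$ as before, so that $\nu_j=\nu_{d-1-j}$. At a vertex of index $j$ in $Q$, direct the vertical edge into $S$ exactly when $\nu_j\ge1$. Inequality (6) becomes $\sum_j\beta_jh_j(Q)\le0$, where

$$\beta_j=\begin{cases}-\mu_{j+1}-1&\text{if }\nu_j\ge1,\\-\mu_j&\text{otherwise.}\end{cases}$$

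In both cases $\beta_j+\beta_{d-1-j}=|\nu_j-1|-1$. Since $h_j(Q)=h_{d-1-j}(Q)$, we get

$$\sum_j\bigl(|\nu_j-1|-1\bigr)h_j(Q)\le0.$$

Dividing by $N^k$ and letting $N$ grow gives (7). □

For simple polytopes, the shelling property discussed in [2] is equivalent to being an AUSO. The next example therefore shows that Theorem 4 does not follow from the four necessary conditions listed there.

**Proposition 3.** *There is an AUSO of a simple 5-polytope that satisfies the Holt-Klee Condition on every face but has no arc-disjoint linkage from $V_0\cup V_2$ to $V_3\cup V_5$.*

**Proof.** Direct the product of a 9-gon and a triangle by a linear function in general position. Let $q_0,q_1,q_2$ be the vertices of the triangle in increasing order. Choose vertices $p_1,p_2,p_3$ of the 9-gon at mutual distance three, avoiding its source and sink. Cut off the three vertices $(p_i,q_2)$ by generic hyperplanes close to them, and call the result $Q$. The level sizes of the product are $(1,8,9,8,1)$. Each cut adds $(0,1,1,1,0)$, so those of $Q$ are $(1,11,12,11,1)$.

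Let $Z$ consist of the three vertices $(p_i,q_1)$. They have index 2, lie in no triangle of the graph of $Q$, and are at mutual distance at least three. A face containing two of them contains the 9-gon over $q_1$, so neither of the two is its source or sink.

In $Q\times[0,1]$, direct the vertical edges downwards at $Z$ and upwards elsewhere. The lower copy $S$ has level sizes $(1,11,9,14,1,0)$. Hence

$$h_3(S)+h_5(S)-h_0(S)-h_2(S)=4>3=\operatorname{in}(S),$$

and the linkage does not exist.

Faces inside a copy of $Q$ satisfy the Holt-Klee Condition by Theorem 1, and edges satisfy it trivially. Consider a face $F\times[0,1]$, where $F$ has dimension $r\ge1$, source $s$ and sink $t$. Take $r$ internally disjoint monotone paths from $s$ to $t$ in $F$. At most one of $s$ and $t$ lies in $Z$.

If one does, the source and sink of $F\times[0,1]$ lie in the same copy of $F$. Use the $r$ paths in that copy, and one more path through the other copy.

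If neither does, the source is $(s,0)$ and the sink is $(t,1)$. A path with no interior vertex outside $Z$ is either the arc $st$ or has a single interior vertex, which is in $Z$. Two such paths would put a vertex of $Z$ in a triangle, or two vertices of $Z$ at distance at most two. So we can select one of the $r$ paths such that each of the others has an interior vertex outside $Z$.

Use the selected path twice, once going up at $s$ and once going up at $t$. Use each other path once, going up at an interior vertex outside $Z$. This gives $r+1$ internally disjoint monotone paths. □

### 5.3 Vertex-Disjoint Paths and Open Cases

For $1\le k<d/2$, a vertex-disjoint linkage from $V_k$ to $V_{d-k}$ need not exist. Take a vertex $v$ of index $k$ in the standard $d$-cube. Each out-neighbour $w$ of $v$ has index $k+1$. Cutting off $w$ creates a new vertex on each of the $k+1$ arcs entering $w$, and the $j$-th lowest of these has index $j$. Choose the cut so that the new vertex on $vw$ is the $k$-th lowest, and do this for every $w$. All out-neighbours of $v$ then lie in $V_k$. In any linkage, the path starting at $v$ passes through the start of another path.

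Two questions remain open. First, Theorem 2 treats one pair of levels at a time. We do not know whether the linkages from $V_k$ to $V_{d-k}$, for all $k\le d/2-1$, can be chosen arc-disjoint from each other. Second, in $D_c(P)$ the full surplus of $d-2k$ paths per vertex can always be routed when $k=0$, and cannot always be routed when $k\ge2$. We do not know the answer for $k=1$ in general dimension.
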